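# Lower bounds and nearly optimal rates for the split null point problem without the adjoint in Euclidean spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the split null point problem in Euclidean spaces when the linear operator $K$ is available only through $N$ products $Kx$. The two null sets are known, a solution lies in the unit ball, and $K$ belongs to a known bounded class of square matrices that is closed under direct sums and orthogonal similarity. For every such class we determine the best dimension-free residual of randomized methods, within a factor $O(\log^2N)$, from the errors of approximation of $K^*$ by polynomials in $K$. We find its limit exactly. The limit is zero if and only if the matrices are normal and the closure of their eigenvalues has empty interior and connected complement. For normal matrices whose eigenvalues fill two conjugate segments meeting at the origin at the angle $\alpha\pi$, $0<\alpha<1$, the exact order is $N^{-\alpha}$.

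**Mathematics Subject Classification (2010):** 47J25, 65Y20, 90C25, 30E10.

**Keywords:** Split null point problem, split feasibility problem, adjoint-free method, lower bound, Tseng's method, polynomial approximation.

## 1. Introduction

Let $H$ be a real Hilbert space and $K:H\to H$ a bounded linear operator with adjoint $K^*$. Let $A_1:H\to H$ be monotone and Lipschitz continuous, and let $B_1,B_2:H\to2^H$ be maximal monotone. The split null point problem asks for

$$x\in C:=(A_1+B_1)^{-1}(0)\quad\text{with}\quad Kx\in Q:=B_2^{-1}(0).\tag{1.1}$$

It goes back to Byrne et al. [2]. The sets $C$ and $Q$ are closed and convex. Taking $A_1=0$ and normal cones for $B_1,B_2$ produces any pair of nonempty closed convex sets, and hence the split feasibility problem of Censor and Elfving [3].

Abass, Ugwunnadi and Narain [1] proposed an inertial Halpern–Tseng method for (1.1) in reflexive Banach spaces, with the aim of avoiding prior knowledge of $\|K\|$. Each step of their method applies $K^*$. In their Example 4.2, however, the operator is

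$$K_0=\begin{pmatrix}2&-1\\1&2\end{pmatrix},\tag{1.2}$$

and the formula printed for its adjoint is that of $K_0$ itself. This is presumably a misprint, and the substitution can make the method fail (Example 4.1 below). Nevertheless, forward products do suffice for this matrix, because $K_0^*=4I-K_0$.

**Question.** For which operators can the adjoint be dispensed with in (1.1), and what does this cost?

In dimension $d$, the operator is determined by $d$ products. We therefore look for bounds that do not depend on the dimension.

When both $K$ and $K^*$ are available, the optimal residual has order $1/N$; see Nemirovsky [15] and Ouyang and Xu [17]. Traub and Woźniakowski [19] studied optimal methods for linear systems over orthogonally invariant classes of matrices. The exact relation $K^*=p(K)$ appears in the Faber–Manteuffel theorem on short recurrences [7]. Computation without the transpose has recently received much attention [4, 6, 12]. The closest lower bound known to us is the following.

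**Theorem 1.1** (Dereziński, Epperly and Meyer [6, Theorem 1.2]). *For large $d$, a randomized method that uses only forward products, and finds $x\in\mathbb R^d$ with $\|Kx-b\|\le\|b\|/2$ with probability at least $2/3$, needs at least $\lceil d/2\rceil$ products. This holds even for orthogonal $K$.*

This theorem exhibits one hard class. We treat every bounded class $\mathcal K$ of square matrices that is closed under direct sums and orthogonal similarity. Let $R_N$ be the best worst-case residual after $N$ forward products, when $C,Q$ are known and a solution lies in the unit ball. Let $E_n$ be the error of best approximation of $K^*$, uniformly over $\mathcal K$, by a polynomial in $K$ of degree less than $n$. Both are defined precisely in Section 2. The contributions of this article are the following.

1. We prove that $R_N\ge E_n/(2\lfloor N/n\rfloor+1)$ for every $n$. The bound allows randomization and arbitrary queries.
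2. A deterministic anchored Tseng-type method matches the best of these bounds within a factor $O(\log^2N)$. Moreover, $\lim R_N=\lim E_n$.
3. We show that $R_N\to0$ exactly when all matrices in $\mathcal K$ are normal and the closure of their eigenvalues has empty interior and connected complement.
4. Every order $N^{-\alpha}$ with $0<\alpha\le1$ occurs. For the class generated by the matrices $tK_0$, $0\le t\le1$, the exponent is $\frac2\pi\arctan\frac12=0.295\ldots$

## 2. Preliminaries

Vector norms are Euclidean and matrix norms are spectral. We write $P_D$ for the metric projection onto $D$ and $N_D$ for the normal cone. The notation $a\asymp b$ means that $a/b$ lies between two positive constants.

**Definition 2.1.** An *admissible class* is a nonempty, norm-bounded family $\mathcal K$ of real square matrices that is closed under finite direct sums and orthogonal similarity. For $n\ge1$, put

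$$E_n=\min_{\deg p<n}\ \sup_{K\in\mathcal K}\|K^*-p(K)\|,$$

where $p$ has real coefficients. The minimum exists because it is a distance to a finite-dimensional subspace of a normed space.

**Definition 2.2.** An *instance* consists of a matrix $K\in\mathcal K$, of any size $d$, and closed convex sets $C,Q\subset\mathbb R^d$ such that $Kx^*\in Q$ for some $x^*\in C$ with $\|x^*\|\le1$.

An *$N$-query method* knows $\mathcal K,N,d,C$ and $Q$. It successively chooses at most $N$ vectors $x_t$, receives the products $Kx_t$, and returns a point $\hat x\in C$. Each choice is a measurable function of the earlier answers and a random seed. We put

$$R_N=\inf_{\text{methods}}\ \sup_{\text{instances}}\ \mathbb E\,\operatorname{dist}(K\hat x,Q).$$

Only products with $K$ are counted. Lower bounds on $R_N$ therefore hold even if $A_1,B_1,B_2$ are completely known.

The first lemma replaces the operator norm in $E_n$ by a single vector. Max–min equalities of this kind are familiar from the theory of GMRES [11].

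**Lemma 2.3.** *Let $\mathcal K$ be admissible and $0<\eta'<E_n$. There are $T\in\mathcal K$ and unit vectors $a,v$ such that*

$$v\perp T^ia\quad(0\le i<n),\qquad\langle Tv,a\rangle>\eta'.$$

*Proof.* Let $\mathcal G$ be the set of Gram matrices of $(K^*a,a,Ka,\dots,K^{n-1}a)$, where $K\in\mathcal K$ and $\|a\|=1$. This set is bounded. It is also convex, as the pair $(K\oplus K',\sqrt t\,a\oplus\sqrt{1-t}\,a')$ shows.

For $c\in\mathbb R^n$, the number $\|K^*a-\sum_{i<n}c_iK^ia\|^2$ is a function $f(\Theta,c)$ of $c$ and the Gram matrix $\Theta$. On $\overline{\mathcal G}\times\mathbb R^n$, this function is continuous, nonnegative, linear in $\Theta$ and convex in $c$. The minimax theorem gives $\Theta_0\in\overline{\mathcal G}$ with $\inf_cf(\Theta_0,c)=E_n^2$.

Choose $\Theta_1$ in the relative interior of $\mathcal G$. For $0<t<1$, the matrix $\Theta_t=(1-t)\Theta_0+t\Theta_1$ belongs to $\mathcal G$, and $\inf_cf(\Theta_t,c)\ge(1-t)E_n^2$. Taking $t$ small, we obtain $T$ and $a$ for which the component of $T^*a$ orthogonal to $a,\dots,T^{n-1}a$ has norm greater than $\eta'$. Let $v$ be this component, normalized. □

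The next lemma adapts the random rotation technique (see [5, 6]) so that the rotation preserves constraints known to the method.

**Lemma 2.4.** *Let $V=X\oplus Y\oplus Z$ be an orthogonal decomposition of a Euclidean space, and let $S:V\to V$ be linear. Let $W_0\subset\dots\subset W_N$ be subspaces invariant under $P_X,P_Y,P_Z$, with $SW_t\subset W_{t+1}$ for $t<N$. Let $b\in W_0\cap Y$.*

*Let $U$ be Haar distributed on the group of orthogonal maps of $V\otimes\mathbb R^k$ that fix $b\otimes e_1$ and preserve each of $X\otimes\mathbb R^k$, $Y\otimes\mathbb R^k$, $Z\otimes\mathbb R^k$. Suppose that a deterministic method, whose initial data do not depend on $U$, makes $N$ queries to $K=U^*(S\otimes I)U$ and returns $\hat x$. Then $U$ can be coupled with a random subspace $G\subset\mathbb R^k$ so that*

$$U\hat x\in W_N\otimes e_1+V\otimes G\quad\text{almost surely},\qquad\mathbb E\|P_Ge_1\|^2\le\frac{(N+1)\dim V}{k}.$$

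*Proof.* Take independent standard Gaussian vectors $g_1,\dots,g_{N+1}$ in $V\otimes\mathbb R^k$. Regard them as matrices with $\dim V$ rows, and let $G$ be the span of all these rows. The law of $G$ is rotation invariant, which gives the second assertion.

Put $L_t=W_t\otimes e_1+V\otimes G$. This space contains every $g_i$ and is invariant under the projections onto the three summands. Also $(S\otimes I)L_t\subset L_{t+1}$.

We generate $U$ gradually on a growing subspace $D$ that is invariant under the three projections, starting from $D=\mathbb R(b\otimes e_1)$. By invariance of Haar measure, the law of $U$ given the past is uniform among the group elements that extend $U|_D$. Let $h\perp D$ be a unit vector in one summand, determined by the past. Then $Uh$ is uniform on the unit sphere of the part of that summand orthogonal to $UD$. It can thus be generated by projecting a fresh Gaussian vector onto that part and normalizing.

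Suppose that $UD\subset L_{t-1}$ before the $t$-th query $x_t$. This is true for $t=1$. Adjoin the three components of $x_t$ to $D$, and generate the new images from the three independent components of $g_t$. Each new image is a combination of a component of $g_t$ and a vector in the previous space $UD$. Hence we still have $UD\subset L_{t-1}$.

It follows that $w=(S\otimes I)Ux_t\in L_t$. Using further independent randomness, generate the preimages under $U$ of the three components of $w$, and adjoin them to $D$. This determines the answer $Kx_t=U^*w$ and leaves $UD\subset L_t$.

Finally, adjoin the components of $\hat x$ in the same way, using $g_{N+1}$. This gives $U\hat x\in L_N$. □

We also need four classical facts.

**Lemma 2.5.**

(i) (Lavrentiev; see [8].) *If a compact set $\Sigma\subset\mathbb C$ has empty interior and connected complement, then every continuous function on $\Sigma$ is a uniform limit of polynomials.*

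(ii) [18] *A monic polynomial of degree $n$ has maximum modulus at least $\operatorname{cap}(\Sigma)^n$ on a compact set $\Sigma$. For $0<\delta<\pi$, the arc $\{e^{i\theta}:|\theta|\le\pi-\delta\}$ has capacity $\cos(\delta/2)$.*

(iii) (A consequence of Bernstein's lemma [18].) *A polynomial of degree at most $n$ that is bounded by $1$ on a radius of the closed unit disc is bounded by $7^n$ on that disc.*

(iv) [10] *For $0<\alpha<1$, the Mittag-Leffler function $\sum_{k\ge0}z^k/\Gamma(1+\alpha k)$ is bounded on the rays $\arg z=\pm\alpha\pi/2$.*

## 3. Main result

**Assumption 3.1.** The class $\mathcal K$ is admissible. For $j\ge0$ we write $\eta_j=E_{2^j}$, and we fix a real polynomial $p_j$ of degree less than $2^j$ such that $\|K^*-p_j(K)\|\le\eta_j$ for all $K\in\mathcal K$. In particular, $p_0$ is a constant.

Given an instance in $H=\mathbb R^d$, define linear maps on $H\times H$ by

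$$\begin{aligned}
F_0(x,y)&=(p_0y,\,-p_0x),\\
F_1(x,y)&=\big((p_1-p_0)(K)y,\ p_0x-Kx\big),\\
F_j(x,y)&=\big((p_j-p_{j-1})(K)y,\ 0\big)\qquad(j\ge2).
\end{aligned}$$

Then $\|F_j\|\le\rho_j$, where $\rho_0=|p_0|$ and $\rho_j=2\eta_{j-1}$ for $j\ge1$. An evaluation of $F_0$ needs no query, and an evaluation of $F_j$ needs at most $2^j$ queries.

The following method applies Tseng's correction [20] to each $F_j$ at its own frequency. The use of several frequencies comes from sliding and multi-timescale methods [14, 16, 21]. The maps $F_j$ need not be monotone, and an anchor term of size $\eta_J$ compensates for the remaining error in the adjoint.

**Algorithm 3.2.** Suppose that $\eta_0>0$. Choose positive integers $J,m_1,\dots,m_J$ and a common multiple $M$ of $m_1,\dots,m_J$. Put $m_0=M$ and $\rho=\sum_{j=0}^J\rho_j$. Omit all levels $j$ with $\rho_j=0$.

For each remaining level $j\le J$, divide $\{1,\dots,M\}$ into $m_j$ consecutive blocks of equal length, and set $w^j=0\in H\times H$. For $t=1,\dots,M$, compute $z_t=(x_t,y_t)$ from

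$$\begin{cases}
(a_t,b_t)=\sum_j(\rho_jw^j-F_jw^j),\\[2pt]
x_t=P_C\big(a_t/(\rho+\eta_J)\big),\\[2pt]
y_t=(b_t-P_Qb_t)/\max\{\rho,\|b_t-P_Qb_t\|\}.
\end{cases}\tag{3.1}$$

Whenever a block of level $j$ ends, let $\bar z$ be the mean of the $z_t$ over that block, and replace $w^j$ by

$$\bar z-\rho_j^{-1}(F_j\bar z-F_jw^j).\tag{3.2}$$

Return $\hat x=\frac1M\sum_tx_t\in C$.

**Theorem 3.3.** *Let $\mathcal K$ be admissible. For all $N\ge0$ and $n\ge1$,*

$$R_N\ge\frac{E_n}{2\lfloor N/n\rfloor+1}.\tag{3.3}$$

*This bound already holds for instances in which $C$ is a linear subspace and $Q$ is an affine subspace. For $N\ge16$,*

$$\frac1{3N}\max_{1\le n\le N}nE_n\ \le\ R_N\ \le\ \frac{16}N\Big(\sum_{j\ge0:\ 2^j\le N}\sqrt{2^jE_{2^j}}\Big)^2,\tag{3.4}$$

*and the upper bound needs only deterministic methods. The right side of (3.4) is at most $48(1+\log_2N)^2$ times the left side. Finally,*

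$$\lim_{N\to\infty}R_N=\lim_{n\to\infty}E_n.\tag{3.5}$$

*Proof.* **Step 1: a chain of copies of one matrix.** We may assume that $E_n>0$. Take $0<\eta'<E_n$ and $T,a,v$ from Lemma 2.3. Put $\eta=\langle Tv,a\rangle>\eta'$ and $m=\lfloor N/n\rfloor$.

Let $S$ be the direct sum of $2m+1$ copies of $T$, acting on $V=V_0\oplus\dots\oplus V_{2m}$. Let $a_i,v_i\in V_i$ be the copies of $a,v$. Then $\langle Sv_i,a_l\rangle$ equals $\eta$ if $i=l$ and $0$ otherwise. Define

$$\begin{aligned}
X&=\operatorname{span}\{v_0+v_1,\ v_2+v_3,\ \dots,\ v_{2m-2}+v_{2m-1},\ v_{2m}\},\\
Y&=\operatorname{span}\{a_0,\ a_2-a_1,\ a_4-a_3,\ \dots,\ a_{2m}-a_{2m-1}\}.
\end{aligned}\tag{3.6}$$

Since $a\perp v$, all the listed generators are mutually orthogonal. Put $Z=(X\oplus Y)^\perp$ and

$$\xi=\frac{\sum_iv_i}{\sqrt{2m+1}}\in X,\qquad\zeta=\frac{\sum_i(-1)^ia_i}{\sqrt{2m+1}}\in Y,\qquad b=\frac{\eta\,a_0}{\sqrt{2m+1}}.$$

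The vectors $\xi$ and $\zeta$ have norm one. Checking on the generators gives

$$P_YS\xi=b,\qquad\langle b,\zeta\rangle=\frac\eta{2m+1},\qquad\langle Sx,\zeta\rangle=\frac{\eta\langle x,v_{2m}\rangle}{\sqrt{2m+1}}\quad(x\in X).\tag{3.7}$$

For $0\le t\le N$, write $t=jn+i$ with $0\le i<n$, so that $j\le m$. Put

$$W_t=V_0\oplus\dots\oplus V_{2j-1}\oplus\operatorname{span}\{a_{2j},Sa_{2j},\dots,S^ia_{2j}\}.$$

These spaces increase, $b\in W_0$, and $SW_t\subset W_{t+1}$. By Lemma 2.3, $v_{2j}\perp W_t$. Consequently each generator in (3.6) either belongs to $W_t$ or is orthogonal to it. Hence $W_t$ is invariant under $P_X,P_Y,P_Z$. Also $v_{2m}\perp W_N$, so (3.7) yields

$$\langle Sx,\zeta\rangle=0\qquad(x\in X\cap W_N).\tag{3.8}$$

**Step 2: the lower bound.** In $V\otimes\mathbb R^k$, take $U$ and $K$ as in Lemma 2.4, and put

$$C=X\otimes\mathbb R^k,\qquad Q=\{y:(P_Y\otimes I)y=b\otimes e_1\}.$$

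These sets do not depend on $U$, and $U$ preserves them. We have $K\in\mathcal K$. By (3.7), $U^*(\xi\otimes e_1)$ is a solution of norm one.

Fix the seed of an $N$-query method. Since $U\hat x\in C$, applying $P_X\otimes I$ to the conclusion of Lemma 2.4 gives

$$U\hat x\in(X\cap W_N)\otimes e_1+X\otimes G.$$

Put $e=e_1-P_Ge_1$. By (3.8) and $e\perp G$, we have $\langle(S\otimes I)U\hat x,\zeta\otimes e\rangle=0$. On the other hand, every $y\in Q$ satisfies

$$\langle y,\zeta\otimes e\rangle=\frac\eta{2m+1}\big(1-\|P_Ge_1\|^2\big).$$

As $\|\zeta\otimes e\|\le1$, it follows that

$$\mathbb E\operatorname{dist}(K\hat x,Q)\ge\frac\eta{2m+1}\Big(1-\frac{(N+1)\dim V}k\Big).$$

Average over the seed. The supremum over $U$ of the expected residual is then at least the same quantity. Letting $k\to\infty$, and then $\eta'\uparrow E_n$, proves (3.3). The lower bound in (3.4) follows because $2\lfloor N/n\rfloor+1\le3N/n$ for $n\le N$.

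**Step 3: analysis of Algorithm 3.2.** If $\eta_0=0$, then $K=p_0I$ is known and $R_N=0$. Assume that $\eta_0>0$.

Let $h(y)=\sup_{q\in Q}\langle q,y\rangle$ for $\|y\|\le1$, and $h(y)=+\infty$ otherwise. Then

$$\operatorname{dist}(w,Q)=\sup_y\{\langle w,y\rangle-h(y)\}.\tag{3.9}$$

In (3.1), the vector $y_t$ is normal to $Q$ at $P_Qb_t$, and $b_t-P_Qb_t-\rho y_t$ is normal to the unit ball at $y_t$. Thus $b_t-\rho y_t\in\partial h(y_t)$. Likewise $a_t-\rho x_t\in\eta_Jx_t+N_C(x_t)$. Since $\sum_{j\le J}F_j(x,y)=(p_J(K)y,-Kx)$, we obtain

$$g_t:=\sum_j(\rho_jI-F_j)(w^j-z_t)\in\big(p_J(K)y_t+\eta_Jx_t+N_C(x_t)\big)\times\big(\partial h(y_t)-Kx_t\big),$$

where the $w^j$ have their values at step $t$.

Fix $y\in\operatorname{dom}h$, and put $z=(x^*,y)$ and $r_t=\|x_t-x^*\|$. Because $\|y_t\|\le1$ and $\|x^*\|\le1$,

$$\langle p_J(K)y_t,x_t-x^*\rangle\ge\langle y_t,Kx_t-Kx^*\rangle-\eta_Jr_t,\qquad\langle x_t,x_t-x^*\rangle\ge r_t^2-r_t.$$

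Using also $x^*\in C$ and $Kx^*\in Q$, we get

$$\begin{aligned}
\langle g_t,z_t-z\rangle&\ge\langle Kx_t,y\rangle-h(y)+\big[h(y_t)-\langle Kx^*,y_t\rangle\big]+\eta_J(r_t^2-2r_t)\\
&\ge\langle Kx_t,y\rangle-h(y)-\eta_J.
\end{aligned}\tag{3.10}$$

For an estimate from above, consider one block of level $j$. Write $w=w^j$ and $u_t=z_t-\rho_j^{-1}F_j(z_t-w)$. Then $(\rho_jI-F_j)(w-z_t)=\rho_j(w-u_t)$ and $\|u_t-z_t\|\le\|w-z_t\|$. Therefore

$$\begin{aligned}
2\langle w-u_t,z_t-z\rangle&=\|w-z\|^2-\|u_t-z\|^2-\|w-z_t\|^2+\|u_t-z_t\|^2\\
&\le\|w-z\|^2-\|u_t-z\|^2.
\end{aligned}$$

The new point $w^+$ in (3.2) is the mean of the $u_t$ over the block. By convexity of the squared norm,

$$\sum_{t\in\text{block}}\langle(\rho_jI-F_j)(w-z_t),z_t-z\rangle\le\frac{\rho_jM}{2m_j}\big(\|w-z\|^2-\|w^+-z\|^2\big).$$

Sum over blocks and levels. Since $\|z\|^2\le2$, we find that $\frac1M\sum_t\langle g_t,z_t-z\rangle\le\sum_j\rho_j/m_j$. Together with (3.9) and (3.10), this gives

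$$\operatorname{dist}(K\hat x,Q)\le\eta_J+\sum_{j=1}^J\frac{2\eta_{j-1}}{m_j}+\frac{|p_0|}M.\tag{3.11}$$

Each block of level $j$ needs two evaluations of $F_j$. The number of queries is thus at most $\sum_{j=1}^J2^{j+1}m_j$, whatever the value of $M$.

**Step 4: choice of parameters.** For $N\ge16$, choose $J\ge1$ with $2^{J+3}\le N<2^{J+4}$. Put

$$s_j=\sqrt{2^j\eta_j},\qquad s=\sum_{j=0}^Js_j,\qquad m_j=\Big\lfloor\frac{Ns_{j-1}}{2^{j+2}s}\Big\rfloor+1\quad(1\le j\le J).$$

The number of queries is at most $N/2+2^{J+2}\le N$. Moreover,

$$\frac{2\eta_{j-1}}{m_j}\le\frac{16s_{j-1}s}N,\qquad\eta_J=\frac{s_J^2}{2^J}\le\frac{16s_Js}N.$$

Letting $M\to\infty$ in (3.11) gives $R_N\le16s^2/N$, which proves (3.4). The sum in (3.4) has at most $1+\log_2N$ terms, and this gives the stated ratio.

Finally, fix $J$ and let $M$ and all the $m_j$ tend to infinity in (3.11). This shows that $\lim R_N\le\eta_J$ for every $J$. Since (3.3) gives $R_N\ge E_{N+1}$, we obtain (3.5). □

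Summing the series in (3.4) gives exact orders in two regimes.

**Corollary 3.4.** *Let $\mathcal K$ be admissible.*

(i) *If $E_n\asymp n^{-\alpha}$ with $0<\alpha<1$, then $R_N\asymp N^{-\alpha}$.*

(ii) *If $E_1>0$ and $\sum_j\sqrt{2^jE_{2^j}}<\infty$, then $R_N\asymp1/N$.*

We can now say when the adjoint can be dispensed with.

**Theorem 3.5.** *Let $\mathcal K$ be admissible, and let $\Sigma\subset\mathbb C$ be the closure of the set of eigenvalues of its members. Then $R_N\to0$ if and only if every $K\in\mathcal K$ is normal, $\Sigma$ has empty interior, and $\mathbb C\setminus\Sigma$ is connected.*

*Proof.* Every $p(K)$ commutes with $K$. Hence $\|K^*K-KK^*\|\le2\|K\|E_n$ for all $n$. By (3.5), normality is necessary.

Suppose now that all members of $\mathcal K$ are normal. The spectral theorem gives

$$E_n=\min_{\deg p<n}\ \max_{z\in\Sigma}|\bar z-p(z)|.\tag{3.12}$$

Complex coefficients may be allowed here. Indeed, $\Sigma$ is symmetric about the real axis, so averaging $p(z)$ with $\overline{p(\bar z)}$ does not increase the error. Sufficiency now follows from Lemma 2.5(i) and (3.5).

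If $\Sigma$ has an interior point or a disconnected complement, there is a nonempty bounded open set $D$ with $\partial D\subset\Sigma$. Let $\overline D$ contain a closed disc of radius $r>0$. The function $|\bar z-p(z)|$ is subharmonic, so for an optimal $p$ it is at most $E_n$ on $\overline D$. Integration over the boundary of the disc gives

$$2\pi r^2=\Big|\oint(\bar z-p(z))\,dz\Big|\le2\pi rE_n.\tag{3.13}$$

Thus $R_N\ge E_{N+1}\ge r$ for all $N$. □

**Remark 3.6.**

(i) Theorem 1.1 concerns one class, and the bounds through polynomial approximation in [6, Theorem 2.4] concern symmetric matrices. Theorem 3.3 applies to every admissible class, normal or not. It also combines two costs: the chain in Step 1 forces about $N/n$ successive uses of the adjoint, and each of them takes $n$ forward products.

(ii) Suppose that the matrices are normal and $\Sigma$ is a smooth Jordan curve of length $\ell$ enclosing area $A$. By (3.5) and (3.12), $\lim R_N$ is the analytic content of the enclosed region. The inequalities of Khavinson and Alexander (see [9]) then read $2A/\ell\le\lim R_N\le\sqrt{A/\pi}$.

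(iii) Step 3 is valid in any real Hilbert space, for any $K$ with $\|K^*-p_j(K)\|\le\eta_j$. It uses the polynomials $p_j$ and the projections onto $C$ and $Q$. We claim no upper bound in the Banach spaces of [1]. We also leave open the logarithmic gap in (3.4) in borderline cases such as $E_n\asymp1/n$.

## 4. Examples

The matrix $K_0$ in (1.2) is normal, with eigenvalues $2\pm i$. For a nonempty compact set $\Sigma$ symmetric about the real axis, let $\mathcal N(\Sigma)$ be the admissible class of real normal matrices with spectrum in $\Sigma$.

**Example 4.1 (replacing $K_0^*$ by $K_0$).** Take $A_1=0$, $B_1=N_C$ and $B_2=N_Q$, where $C=\mathbb R(1,-2)$ and $Q=\{y:y_1=4\}$. The unique solution of (1.1) with $K=K_0$ is $(1,-2)$.

Run [1, Algorithm 3.2] with $g_1=g_2=\frac12\|\cdot\|^2$ and $u=x_0=x_1=0$, using $K_0$ in place of $K_0^*$. In the notation of that algorithm, $w_n=0$ gives $z_n=4\gamma(2,1)$, which is orthogonal to $C$. Hence $y_n=u_n=x_{n+1}=0$. The iterates stay at the origin for every choice of parameters.

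**Example 4.2 (a segment and a circle through $2\pm i$).** On the segment $\Sigma=[2-i,2+i]$ we have $\bar z=4-z$. For $\mathcal N(\Sigma)$ this gives $E_1=1$ and $E_2=0$, so

$$\frac1{2N+1}\le R_N\le\frac{16}N\qquad(N\ge16).$$

On the circle $\Sigma=\{|z-2|=1\}$, the polynomial $p=2$ and (3.13) give $E_n=1$ for all $n$. Hence $R_N\ge1$ for all $N$, and $R_N\to1$.

The matrices in this second class are $2I+O$ with $O$ orthogonal. They are strongly monotone, and the Neumann series solves $Kx=b$ with relative residual $2^{-N-1}$ from $N$ forward products. Thus the split problem can be hard on a class for which linear systems are easy.

**Example 4.3 (a circle with a gap).** Let $\Sigma=\{2+e^{i\theta}:|\theta|\le\pi-\delta\}$ with $0<\delta\le\pi/2$. For $\mathcal N(\Sigma)$ and $N\ge16$, we claim that

$$R_N\asymp\min\Big\{1,\frac1{\delta^2N}\Big\},$$

with absolute constants.

*Proof.* Put $w=z-2$ and $\kappa=\cos(\delta/2)$. For a real polynomial $p$ of degree less than $n$ and $|w|=1$, we have $|\bar w-p(w)|=|w^n-w^{n-1}p(1/w)|$. Thus $E_n$ is the least norm of a real monic polynomial of degree $n$ on the arc $\Sigma-2$. Lemma 2.5(ii) gives $E_n\ge\kappa^n$.

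Let $n$ be even, and let $T_n$ be the Chebyshev polynomial. Then $w^{n/2}T_n(\kappa^{-1}\sin(\theta/2))$ is a real polynomial of degree $n$ in $w=e^{i\theta}$. It is bounded by $1$ on the arc and has leading coefficient $\pm\kappa^{-n}/2$. So $E_n\le2\kappa^n$. This also holds for $n=1$, because $E_1\le1$.

Now $\log(1/\kappa)\asymp\delta^2$. The sum in (3.4) is therefore $O(\min\{\sqrt N,1/\delta\})$. For the lower bound, take $n=\min\{N,\lceil\delta^{-2}\rceil\}$. □

**Example 4.4 (a corner).** Let $0<\alpha<1$, $\varphi=\alpha\pi/2$ and $\Sigma_\alpha=\{re^{\pm i\varphi}:0\le r\le1\}$. For $\mathcal N(\Sigma_\alpha)$, we claim that

$$R_N\asymp N^{-\alpha},$$

with constants depending only on $\alpha$.

By Corollary 3.4, it suffices to prove that $E_n\asymp n^{-\alpha}$. Approximation of piecewise analytic functions on arcs through Cauchy integrals is a classical technique; see [13] and its references. We give a direct proof of the estimate needed here. The constants $c_i>0$ depend only on $\alpha$.

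*Proof of the upper estimate.* Put $\lambda=\frac12(\alpha n/e)^\alpha$ and

$$u(z)=\sum_{k=0}^n\frac{(\lambda z)^k}{\Gamma(1+\alpha k)},\qquad q(z)=1+u(z)^2+(1-z\cos\varphi)^{2n}.$$

Since $\Gamma(1+x)\ge(x/e)^x$, the omitted term of index $k>n$ in the series has modulus at most $2^{-k}$ on the unit disc. Also $|1-z\cos\varphi|\le1$ on $\Sigma_\alpha$. Lemma 2.5(iv) therefore gives $|q|\le c_1$ on $\Sigma_\alpha$.

On the real line, $q(t)\ge1+\lambda^2t^2$ for $t\ge0$, and $q(t)\ge1+n^2t^2\cos^2\varphi$ for $t\le0$. Hence $\int_{\mathbb R}dt/q(t)\le c_2n^{-\alpha}$.

For nonreal $z$, define

$$P(z)=\lim_{L\to\infty}\frac1{\pi i}\int_{-L}^L\frac{q(t)-q(z)}{q(t)(t-z)}\,dt=\operatorname{sgn}(\operatorname{Im}z)-\frac{q(z)}{\pi i}\int_{\mathbb R}\frac{dt}{q(t)(t-z)}.$$

This is a pointwise limit of polynomials of degree less than $2n$, so it is such a polynomial. For $z\in\Sigma_\alpha$ and real $t$ we have $|t-z|\ge|z|\sin\varphi$. Therefore

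$$|z\operatorname{sgn}(\operatorname{Im}z)-zP(z)|\le c_3n^{-\alpha}\qquad(z\in\Sigma_\alpha).$$

On $\Sigma_\alpha$ we have $\bar z=z\cos2\varphi-iz\operatorname{sgn}(\operatorname{Im}z)\sin2\varphi$. By (3.12), $E_{2n+1}\le c_3n^{-\alpha}$. This suffices because $E_n$ is nonincreasing.

*Proof of the lower estimate.* Let $p$ be a real polynomial of degree less than $n$ with $|\bar z-p(z)|\le\varepsilon$ on $\Sigma_\alpha$, where $\varepsilon>0$. The polynomial

$$f(z)=(p(z)-e^{2i\varphi}z)(p(z)-e^{-2i\varphi}z)$$

has degree at most $2n$. On $\Sigma_\alpha$, one of its factors equals $p(z)-\bar z$. Hence $|f(z)|\le\varepsilon(\varepsilon+2|z|)$ there.

On the sector $\Delta=\{|z|\le1,\ |\arg z|\le\varphi\}$ we have $\sqrt2\,|\varepsilon+2z|\ge\varepsilon+2|z|$. The function

$$g(z)=\frac{f(z)}{\sqrt2\,\varepsilon(\varepsilon+2z)}$$

is thus analytic near $\Delta$ and bounded by $1$ on its two straight sides. By Lemma 2.5(iii) applied to $f$, it is bounded by $7^{2n}$ on the circular side.

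The map $w=z^{1/\alpha}$ sends $\Delta$ onto the right half of the unit disc. At a real point $w$, the harmonic measure of the semicircle is $\frac4\pi\arctan w\le\frac4\pi w$. For $n\ge2$ and $r=n^{-\alpha}$, the two-constants theorem gives $|g(r)|\le7^{8/\pi}$. Since $p(r)$ is real,

$$r^2\sin^22\varphi\le|p(r)-e^{2i\varphi}r|^2=f(r)\le7^{8/\pi}\sqrt2\,\varepsilon(\varepsilon+2r).$$

It follows that $\varepsilon\ge c_4r$. Hence $E_n\ge c_4n^{-\alpha}$. □

Finally, consider the matrices orthogonally similar to $t_1K_0\oplus\dots\oplus t_kK_0$, where $k\ge1$ and $0\le t_i\le1$. They form an admissible class of normal matrices whose eigenvalues fill $\sqrt5\,\Sigma_\alpha$, with $\alpha=\frac2\pi\arctan\frac12$. By (3.12), Example 4.4 and Corollary 3.4, their optimal dimension-free residual without the adjoint is

$$R_N\asymp N^{-\frac2\pi\arctan\frac12}.$$
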